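\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\id}{Id}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Worst-Case Error of Block Outer Approximation Methods for Variational Inequalities with Linearly Regular Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the outer approximation method of Gibali, Reich and Zalas for a strongly monotone, Lipschitz continuous variational inequality over the intersection of $m=sb$ closed convex sets, which are processed by metric projections in blocks of size $b$. The step sizes vary slowly, and both the relaxation range and a mean-square regularity constant $\kappa\ge15$ are fixed. We determine how the worst asymptotic ratio of infeasibility to step size grows with $s$ and $b$. For the maximum proximity and simultaneous operators its order is $s^2$, with cyclic as well as with augmented blocks. For the composition operator it is $s^2+b$ with cyclic blocks and $s^2+m$ with augmented blocks. Thus both larger blocks and augmentation can do harm. We then show that every prescribed order of the $s$ blocks has an instance with ratio of order at least $s^{3/2}$. An explicit order attains this bound for the first two operators when the feasible set is affine.

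\medskip\noindent\textbf{AMS Subject Classification:} 47H09; 47J20; 47J25; 65K15.
\end{abstract}

\section{Introduction}

Let $\mathcal H$ be a real Hilbert space, let $F\colon\mathcal H\to\mathcal H$ be Lipschitz continuous and strongly monotone, and let $C=C_1\cap\dots\cap C_m\ne\emptyset$, where the sets $C_i$ are closed and convex. We denote by $x^*$ the unique solution of VI($F$, $C$), that is, the point of $C$ with $\ip{Fx^*}{z-x^*}\ge0$ for all $z\in C$. The \emph{outer approximation method} is
\begin{equation}\label{eq:method}
\begin{gathered}
z^k:=x^k-\lambda_kFx^k,\qquad x^{k+1}:=z^k+\alpha_k(P_{H_k}z^k-z^k),\\
H_k:=\{z\in\mathcal H\mid\ip{z-T_kx^k}{x^k-T_kx^k}\le0\}.
\end{gathered}
\end{equation}
Here $\alpha_k\in[\eps,2-\eps]$, and the operator $T_k$ is built from a block of constraints so that $C\subseteq H_k$.

The method originates with Fukushima \cite{Fuk}. Gibali, Reich and Zalas \cite{GRZ} proved its norm convergence in Hilbert space for maximum proximity, simultaneous and composition operators, under bounded regularity and intermittent control. Cegielski \emph{et al.}\ \cite{CGRZ} extended this to split constraints. These theorems do not distinguish between the admissible choices, which were instead compared numerically in \cite[Section 5]{GRZ}. On random polyhedra, composition was the best operator, larger blocks gave faster convergence, and \emph{augmented} blocks, in which only violated constraints are counted, gave a further gain. We ask how much these choices, and the order of the blocks, can achieve in the worst case.

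For feasibility problems, Kolobov, Reich and Zalas \cite{KRZ} and Bargetz, Reich and Zalas \cite{BRZ} gave explicit upper bounds on the linear rates of block and string methods, refining an argument of Bauschke and Borwein \cite{BB}. Barros \emph{et al.}\ \cite{BBGS} obtained rates for Halpern's iteration under error bounds. In the linear case these give infeasibility $O(\lambda_k)$. On the negative side, Sun and Ye \cite{SY} showed that, for linear systems, cyclic projections can be slower than random ones by a factor of order $m^2$, and asked whether another deterministic scheme closes the gap. Xiao, Xiao and Sun \cite{XXS} found a similar gap for two symmetrized orders. We know of no earlier lower bounds for \eqref{eq:method} in terms of the block size or the control.

We measure performance by the \emph{error constant}
\begin{equation}\label{eq:E}
E:=\limsup_{k\to\infty}\frac{d(x^k,C)}{\lambda_k\|Fx^*\|}.
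\end{equation}
We use metric projections and assume that $\lambda_{k+1}/\lambda_k\to1$, that $m=sb$, where $b$ is the block size, and that the sets satisfy the mean-square regularity condition \eqref{eq:reg}. For fixed $\eps$ and fixed $\kappa\ge15$, Theorem \ref{th:blocks} shows that the worst value of $E$ has the following order $\Gamma$, once $\Gamma$ is large.
\begin{equation}\label{eq:table}
\begin{array}{l|cc}
\Gamma&\text{cyclic blocks}&\text{augmented blocks}\\\hline
\text{maximum proximity}&s^2&s^2\\
\text{simultaneous}&s^2&s^2\\
\text{composition}&s^2+b&s^2+m
\end{array}
\end{equation}
Hence none of the three numerical observations is a general worst-case guarantee. With $b=m$, composition is worse than the other operators by a factor of order $m$. Its best cyclic block size is of order $m^{2/3}$, and at that size augmentation costs a factor of order $m^{1/3}$.

We next let the $s$ blocks be visited in any prescribed order, periodic or not. Every order has an instance with $E\ge c\sqrt\eps\,s^{3/2}$ for large $s$ (Theorem \ref{th:lower}). If $C$ is affine, as it is in these instances, an order defined by multiplication modulo a prime gives $E=O(s^{3/2})$ for the first two operators (Theorem \ref{th:upper}).

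Section 2 contains definitions and basic estimates. Section 3 establishes \eqref{eq:table}, and Section 4 treats arbitrary orders.

\section{Preliminaries}

We write $t_+:=\max\{t,0\}$, $t_-:=\max\{-t,0\}$, $I:=\{1,\dots,m\}$ and $P_i:=P_{C_i}$. Complex spaces are regarded as real Hilbert spaces, and $\ii$ is the imaginary unit.

\subsection{Block operators and controls}

Given an ordered block $I_k\subseteq I$, the operator $T_k$ is one of the following:
\begin{itemize}
\item[(M)] $T_k:=P_{i_k}$, where $i_k$ maximizes $d(x^k,C_i)$ over $i\in I_k$;
\item[(S)] $T_k:=|I_k|^{-1}\sum_{i\in I_k}P_i$;
\item[(P)] $T_k:=\frac12(\id+\prod_{i\in I_k}P_i)$, with the projections applied in the order of $I_k$.
\end{itemize}
Split $I$ into consecutive blocks $J_1,\dots,J_s$ of size $b$. With \emph{cyclic blocks}, $I_k:=J_{(k\bmod s)+1}$. An \emph{augmented block} \cite[Example 4.6]{GRZ} starts at the index that cyclically follows $I_{k-1}$, or at $1$ if $k=0$. It ends as soon as it contains $b$ violated constraints or all $m$ indices. Violation is tested at $x^k$ for (M) and (S), and at the current intermediate point of the product for (P). With either control, any $s$ consecutive blocks cover $I$.

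\subsection{Regularity of sets and step sizes}

Throughout, $0<\eps\le1$, $Fx^*\ne0$ and
\begin{equation}\label{eq:steps}
\alpha_k\in[\eps,2-\eps],\qquad 0<\lambda_k\to0,\qquad\sum_k\lambda_k=\infty,\qquad\lambda_{k+1}/\lambda_k\to1 .
\end{equation}
This includes the steps $\lambda_k=1/(k+1)$ used in \cite{GRZ}. For $\kappa\ge1$, we call the sets \emph{$\kappa$-regular} if
\begin{equation}\label{eq:reg}
d(x,C)^2\le\frac{\kappa^2}m\sum_{i\in I}d(x,C_i)^2\qquad\text{for all }x\in\mathcal H .
\end{equation}
Every linearly regular family, in particular every polyhedral one, satisfies \eqref{eq:reg} for some $\kappa$. Conversely, \eqref{eq:reg} gives $d(x,C)\le\kappa\max_id(x,C_i)$, so our lower bounds also apply to this more common constant.

We use the following special case of \cite[Theorems 4.1 and 4.2]{GRZ}. If \eqref{eq:steps} and \eqref{eq:reg} hold and, for some $n$, any $n$ consecutive blocks cover $I$, then $x^k\to x^*$ for each of (M), (S) and (P). This applies to augmented blocks too, since each trajectory determines such a sequence of blocks.

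\subsection{Basic estimates}

Put
\begin{gather*}
d_k:=d(x^k,C),\quad g_k:=\lambda_k\|Fx^k\|,\quad t_k:=\|T_kx^k-x^k\|,\quad\sigma_k:=\|x^{k+1}-x^k\|,\\
r_k^2:=\ip{x^k-T_kx^k}{x^k-P_Cx^k},\qquad\rho_k^2:=\frac1{|I_k|}\sum_{i\in I_k}d(x^k,C_i)^2 .
\end{gather*}
The formula for the projection onto a half-space gives
\begin{equation}\label{eq:beta}
x^{k+1}=z^k+\beta_k(T_kx^k-x^k),\qquad\beta_k:=\alpha_k\Big(1+\frac{\lambda_k\ip{Fx^k}{T_kx^k-x^k}}{t_k^2}\Big)_+,
\end{equation}
with $\beta_k:=0$ if $t_k=0$.

\begin{lemma}\label{lem:basic}
The following estimates hold.
\begin{enumerate}[(i)]
\item $t_k^2\le r_k^2\le t_kd_k$. Moreover, $\rho_k^2\le r_k^2$ for (M) and (S), and $\rho_k^2\le4br_k^2$ for (P).
\item $\eps t_k-g_k\le\sigma_k\le2t_k+g_k$ and $d_{k+1}^2\le(d_k+g_k)^2-\eps r_k^2$.
\item If $V$ consists of $n$ consecutive steps whose blocks cover $I$, then
\[
\max_{l\in V}d_l^2\le2\kappa^2\sum_{l\in V}\Big(\frac{|I_l|}m\rho_l^2+n\sigma_l^2\Big).
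\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=x^k$ and $p=P_Cx$.

(i) The bound $r_k^2\le t_kd_k$ is the Cauchy--Schwarz inequality. For (M) and (S), the other bounds follow from $\ip{x-P_ix}{x-p}\ge\|x-P_ix\|^2$ and convexity. For (P), let $y_0=x,y_1,\dots,y_N$ be the intermediate points of the product. Then
\[
4r_k^2=\|x-p\|^2-\|y_N-p\|^2+\|x-y_N\|^2\ge\sum_j\|y_j-y_{j-1}\|^2+4t_k^2 .
\]
At most $b$ increments are nonzero, so $\|y_j-x\|^2\le4br_k^2$ for all $j$. Each set of the block contains one of the $y_j$.

(ii) The map $\id+\alpha_k(P_{H_k}-\id)$ is nonexpansive and sends $x$ to $y:=x+\alpha_k(T_kx-x)$. Hence $\|x^{k+1}-y\|\le g_k$, which gives the bounds on $\sigma_k$. Also $\|y-p\|^2=d_k^2-2\alpha_kr_k^2+\alpha_k^2t_k^2\le d_k^2-\eps r_k^2$. Now square $d_{k+1}\le\|y-p\|+g_k$.

(iii) If $j,l\in V$ and $i\in I_l$, then $d(x^j,C_i)^2\le2d(x^l,C_i)^2+2n\sum_{l'\in V}\sigma_{l'}^2$. Choose one such $l$ for each $i$ and use \eqref{eq:reg}.
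\end{proof}

Two consequences of \eqref{eq:steps} will be used. Set $\bar g_k:=2\lambda_k\|Fx^*\|$ and fix $N$. First, if $x^k\to x^*$, then $g_l\le\bar g_k$ for all large $k$ and $k\le l\le k+N$. Second, for $0\le q<1$,
\begin{equation}\label{eq:rec}
d_{k+N}^2\le qd_k^2+B\bar g_k^2\ \text{ for large }k\quad\Longrightarrow\quad\limsup_k\frac{d_k^2}{\bar g_k^2}\le\frac B{1-q},
\end{equation}
as one sees after dividing by $\bar g_{k+N}^2$. The same is true when $k$ is restricted to a residue class modulo $N$.

\section{Cyclic and augmented blocks}

\begin{theorem}\label{th:blocks}
Let $m=sb$, assume \eqref{eq:steps}, and consider one of the six schemes in \eqref{eq:table} with its value of $\Gamma$.
\begin{enumerate}[(i)]
\item If the sets are $\kappa$-regular, then $E\le108\,\kappa^2\Gamma/\eps$ for every $x^0$.
\item There are an absolute constant $c>0$ and a number $\Gamma_0(\eps)$ with the following property. If $\Gamma\ge\Gamma_0(\eps)$, then there exist $15$-regular polyhedral cones in dimension at most $7$ with $C=\{0\}$, a strongly monotone affine $F$ and a point $x^0$ for which $E\ge c\,\eps\Gamma$.
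\end{enumerate}
\end{theorem}

Since $C=\{0\}$ in (ii), the lower bound also concerns $\|x^k-x^*\|$, the quantity measured in \cite{GRZ}. The terms of $\Gamma$ have different causes. The term $s^2$ arises when successive blocks carry the iterate around a loop at little loss of norm. The terms $b$ and $m$ arise when such a loop lies inside a single composition.

\subsection{Error analysis}

\begin{proof}[Proof of Theorem \ref{th:blocks}(i)]
By Lemma \ref{lem:basic}(i), $|I_l|\rho_l^2/m\le\zeta r_l^2$. Here $\zeta=1$ for (M) and (S), $\zeta=4b/s$ for (P) with cyclic blocks, and $\zeta=4b$ for (P) with augmented blocks. Let $k$ be large, $g:=\bar g_k$ and $R:=\sum_{l=k}^{k+s-1}r_l^2$. Since $\sigma_l^2\le8r_l^2+2g^2$, Lemma \ref{lem:basic}(iii) gives
\[
d_k^2\le2\kappa^2(\zeta+8s)R+4\kappa^2s^2g^2 .
\]
With $\chi:=\eps/(2\kappa^2(\zeta+8s))<1$, this yields $\eps R\ge\chi d_k^2-sg^2$. Summing the last estimate of Lemma \ref{lem:basic}(ii) and using $d_l\le d_k+(l-k)g$, we obtain
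\[
d_{k+s}^2\le(d_k+sg)^2-\eps R\le\Big(1-\frac\chi2\Big)d_k^2+\frac{4s^2g^2}\chi .
\]
By \eqref{eq:rec}, $E\le6s/\chi=12\kappa^2(s\zeta+8s^2)/\eps$. In all cases $s\zeta+8s^2\le9\Gamma$.
\end{proof}

\subsection{Slow instances}

Moving a point along quarter circles by many short projections is a device familiar from Hundal \cite{Hun} and from Kopeck\'a and Paszkiewicz \cite{KP}. We move a test vector in this way, which spares us from computing the iterates.

Call a cone $K\subseteq\R^n$ \emph{rectangular} if it is defined by inequalities $\ip uy\ge0$ and equations $\ip uy=0$ whose normals $u$ together form an orthonormal system. Then $P_Ky-y$ is the sum of the vectors $\ip uy_-u$ over the inequalities and $-\ip uyu$ over the equations. Hence, for $v\in K$ and every inequality normal $u$,
\begin{equation}\label{eq:rect}
\ip v{P_Ky-y}\ge\ip vu\ip uy_-,\qquad\|P_Ky-y\|\ge\ip uy_- .
\end{equation}
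In any case $\ip v{P_Ky-y}\ge0$.

For an orthonormal pair $(e,\tilde e)$ and $0<\eta\le\eps/2$, put
\[
v(\theta):=\cos\theta\,e+\sin\theta\,\tilde e,\qquad\delta(\eta):=\arcsin(2\eta/\eps).
\]
We say that $K$ \emph{turns} $v(\theta-\eta)$ into $v(\theta)$ by the angle $\eta$ if $v(\theta)\in K$ and the derivative $v'(\theta-\delta(\eta))$ is one of the inequality normals of $K$. We also say that $K$ turns each of its unit vectors into itself by the angle $0$.

If all sets of a block equal $K$, then $T_k-\id=\omega(P_K-\id)$ with $\omega\in\{\frac12,1\}$. The next lemma covers this case and allows an extra factor $\mathcal W$, which is $\{0\}$ except in Example \ref{ex:aug}.

\begin{lemma}\label{lem:turn}
Let $\mathcal H=\R^n\times\mathcal W$, write $x^l=(y^l,w^l)$, and identify $v\in\R^n$ with $(v,0)$. For $1\le t\le N$, let the rectangular cone $K_t$ turn $v_{t-1}$ into $v_t$ by the angle $\eta_t$. Suppose that, for $l=k+t-1$, the first component of $T_lx^l-x^l$ is $\omega(P_{K_t}y^l-y^l)$ with $\omega\in\{\frac12,1\}$. Then
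\begin{equation}\label{eq:turn1}
\ip{v_N}{x^{k+N}}-\ip{v_0}{x^k}\ge-\sum_{t=1}^N\Big(\lambda_l\ip{v_t}{Fx^l}+2\eta_tg_l+\frac{4\eta_t^2}\eps\|x^l\|\Big).
\end{equation}
If the supposition holds for infinitely many $k$, $C=\{0\}$ and $F0=(-a,0)$ with $\|a\|=1$, then
\begin{equation}\label{eq:turn2}
\Big(2+\frac4\eps\sum_{t=1}^N\eta_t^2\Big)E\ge\sum_{t=1}^N\big(\ip a{v_t}-2\eta_t\big).
\end{equation}
\end{lemma}

\begin{proof}
If $\eta_t=0$, then $\ip{v_t}{x^{l+1}-z^l}\ge0$ by \eqref{eq:beta}. Otherwise write $\eta=\eta_t$, $\delta=\delta(\eta)$, $v_t=v(\theta)$, $u=v'(\theta-\delta)$ and $p=\ip u{x^l}_-$. Since $\ip{v_t}u=\sin\delta$, \eqref{eq:rect} gives
\[
t_l\ge p/2,\qquad\ip{v_t}{T_lx^l-x^l}\ge(p/2)\sin\delta .
\]
By \eqref{eq:beta}, $\beta_lp/2\ge\eps(p/2-g_l)$. Therefore
\[
\ip{v_t}{x^{l+1}-z^l}\ge\eta p-2\eta g_l\ge-\eta\ip u{x^l}-2\eta g_l .
\]
Taylor's formula and $\delta\le\pi\eta/\eps$ give $\|v_t-\eta u-v_{t-1}\|\le\eta^2/2+\eta\delta\le4\eta^2/\eps$. Substituting $z^l=x^l-\lambda_lFx^l$ and summing proves \eqref{eq:turn1}.

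For \eqref{eq:turn2} we may assume that $E<\infty$. Then $x^l\to0$ and $Fx^l\to(-a,0)$. Divide \eqref{eq:turn1} by $\lambda_k$ and let $k\to\infty$.
\end{proof}

\begin{example}[The term $s^2$, cyclic blocks]\label{ex:tri}
Let $\mathcal H=\R^3$, $a:=(1,1,1)/\sqrt3$ and $Fx:=x-a$. Let $s$ be large in terms of $\eps$, and put $q:=\lfloor s/3\rfloor$ and $\eta:=\pi/(2q)$. For the pairs $(e_1,e_2)$, $(e_2,e_3)$, $(e_3,e_1)$ in turn, and for $r=1,\dots,q$, form a block of $b$ copies of the half-space
\[
\{x\mid\ip{v'(r\eta-\delta(\eta))}x\ge0\}.
\]
Repeat the last block $s-3q$ more times.

For each $e\in\{\pm e_1,\pm e_2,\pm e_3\}$, the proportion of normals within distance $1/4$ of $e$ is at least $1/(6\pi)-o(1)>1/20$. Every $x$ satisfies $\ip ex\le-\|x\|/\sqrt3$ for one such $e$, and $(1/\sqrt3-1/4)^2>1/10$. Thus $C=\{0\}$ and \eqref{eq:reg} holds with $\kappa^2=200$.

One cycle turns $e_1$ through three quarter circles and back to $e_1$, and $\ip a{v_t}\ge1/\sqrt3$ throughout. Apply \eqref{eq:turn2} to an increasing number of cycles. For each of the three operators we obtain
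\[
\frac{3\pi^2}{\eps q}\,E\ge\frac s{\sqrt3}-3\pi,
\]
so $E\ge c\,\eps s^2$.
\end{example}

\begin{example}[The term $s^2$, augmented blocks]\label{ex:aug}
We modify Example \ref{ex:tri} so that every constraint is violated when it is examined. Let $\mathcal W:=\mathbb C^2$ and $F(y,w):=(y-a,(1+\ii)w)$. Replace the $j$th set $K$ of each block by $K\times D_j$, where
\[
D_j:=\mathbb C\Big(\cos\frac{\pi j}{2b},\ \sin\frac{\pi j}{2b}\Big)\ \text{ for (P) with }b\ge2,\qquad D_j:=\{0\}\ \text{ otherwise}.
\]
The lines $D_j$ include $\lfloor b/2\rfloor\ge b/3$ disjoint pairs with angles in $[\pi/6,\pi/4]$. The squared distances from $w$ to the lines of such a pair sum to at least $(1-\cos\frac\pi6)\|w\|^2$. So the new family is still $15$-regular with $C=\{0\}$.

Start from $w^0=(0,1)$. Suppose that $w^k$ is a nonzero complex multiple of $w^0$. Then all $b$ constraints of the next cyclic block are violated. For (P) with $b\ge2$, this is because $w^k\in D_b$ and cyclically consecutive lines are neither equal nor orthogonal. The second component of $x^k-T_kx^k$ is $\xi w^k$ with $\xi$ real. Hence
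\[
w^{k+1}=(1-\lambda_k-\beta_k\xi-\ii\lambda_k)w^k\ne0 .
\]
By induction, the augmented blocks are the cyclic ones. Lemma \ref{lem:turn} now gives the same bound as in Example \ref{ex:tri}.
\end{example}

In the next two examples, $e:=(1,0)\in\R^2$ and $Fx:=\gamma(x-(e,0))$. The number $\gamma>0$ is chosen so that $\ell_k:=\gamma\lambda_k\le1/5$ for all $k$. We assume $b\ge40$ and put
\[
\mu:=\tfrac12\big(1-\cos^b(2\pi/b)\big)\le\pi^2/b<1/4 .
\]
In both examples $C=\{0\}$, so $E=\limsup_k\|x^k\|/\ell_k$. This is finite by Theorem \ref{th:blocks}(i).

\begin{example}[The term $b$]\label{ex:b}
Projecting onto $H_k$ can cancel the step $-\lambda_kFx^k$ altogether. We use a non-real eigenvalue to make this rare.

Let $\mathcal H=\R^2\times\mathbb C^2$, and let every block consist of the subspaces $X_j\times Y_j$, $j=1,\dots,b$. Here $X_j$ is the line at the angle $2\pi j/b$ from $e$. The first $\lfloor b/3\rfloor$ of the $Y_j$ equal $\mathbb C(1,1)$, the next $\lfloor b/3\rfloor$ equal $\mathbb C(1,\ii)$, and the rest equal $\mathbb C(1,0)$. The mean of $d(y,X_j)^2$ is $\|y\|^2/2$, and the mean of $d(w,Y_j)^2$ is at least $\frac14(1-\cos\frac\pi4)\|w\|^2$. So the family is $4$-regular.

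Use (P) with cyclic blocks. On points $(he,(w,0))$, with $h\in\R$ and $w\in\mathbb C$, the product of the projections multiplies $h$ by $1-2\mu$ and $w$ by $(1-\ii)/4$. Starting from $h_0=0$ and $w_0=1$, we get from \eqref{eq:beta}
\[
h_{k+1}=h_k+\ell_k(1-h_k)-\beta_k\mu h_k,\qquad w_{k+1}=\Big(1-\ell_k-\beta_k\frac{3+\ii}8\Big)w_k .
\]
The distance from $1-\ell_k$ to the line $\R(3+\ii)$ is $(1-\ell_k)/\sqrt{10}>1/4$. Hence
\begin{equation}\label{eq:w}
|w_{k+1}|\ge\max\{1/4,\ \beta_k/8\}\,|w_k| .
\end{equation}

Suppose that $\mu E<2^{-23}$, so that $\mu|h_k|\le2^{-23}\ell_k$ for large $k$. Call such a step \emph{bad} if $\beta_k\mu h_k>\ell_k/4$. At a bad step $\beta_k/8>4^9$. Since $w_k$ is bounded and never zero, \eqref{eq:w} shows that the bad steps have upper density at most $1/10$.

By \eqref{eq:beta} and $\mu|h_k|\le t_k$, we have $\beta_k\mu|h_k|\le2(\mu|h_k|+g_k)\le3\ell_k$ for large $k$. So $(h_{k+1}-h_k)/\ell_k$ is eventually at least $-3$ at bad steps and at least $1/2$ at the others. The lower limit of its averages is therefore at least $\frac9{20}-\frac3{10}>0$. But it differs by $o(1)$ from the increment of the bounded sequence $h_k/\ell_k$. This contradiction gives $E\ge2^{-23}b/\pi^2$.
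\end{example}

\begin{example}[The term $m$]\label{ex:m}
Let $s\ge2$, $n:=\lfloor s/2\rfloor$ and $\mathcal H=\R^2\times\R^2$. With $v(\theta)=(\cos\theta,\sin\theta)$ and $\theta_j:=2\pi j/b$, put
\[
G_j:=\{y\in\R^2\mid\ip{v'(\theta_j)}y\ge0\}.
\]
List $s-n$ copies of $G_1\times\R^2$, then $s-n$ copies of $G_2\times\R^2$, and so on up to $G_b\times\R^2$. After these, list $\R^2\times G_1,\dots,\R^2\times G_b$ a total of $n$ times. Each $y$ is at distance at least $\|y\|/2$ from at least $b/4$ of the $G_j$, and $n\ge s/3$. So \eqref{eq:reg} holds with $\kappa^2=48$.

Use (P) with augmented blocks. For $h>0$, the point $hv(\theta_{j-1})$ violates $G_j$, and its projection is $h\cos(2\pi/b)\,v(\theta_j)$. Further copies of $G_j$ are then satisfied. Suppose that a pass through the list starts at $x^k=(h_ke,w_ke)$ with $h_k,w_k>0$. Its first block ends at the first copy of $G_b\times\R^2$, and $x^k-T_kx^k=(\mu h_ke,0)$. By \eqref{eq:beta},
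\[
h_{k+1}\ge(1-2\mu-\ell_k)h_k-(1-\eps)\ell_k,\qquad w_{k+1}=(1-\ell_k)w_k .
\]
The remaining copies of $G_b\times\R^2$ are satisfied, since $\R e\subseteq G_b$. The pass therefore has exactly $n$ further steps $l$. In these, $x^l-T_lx^l=(0,\mu w_le)$ and
\[
h_{l+1}=(1-\ell_l)h_l+\ell_l,\qquad w_{l+1}\ge(1-2\mu-\ell_l)w_l>0 .
\]

Choose $k_0$ such that $\ell_{k+1}\ge(1-\eps)\ell_k$ for $k\ge k_0$. A pass that starts at such a $k$ has $h_{k+2}>0$, so it ends with $h>0$. Every step above satisfies $h_{l+1}\ge h_l/4-1$ when $h_l>0$. Thus $w_0=1$ and a large enough $h_0$ keep $h$ positive up to step $k_0+s$, and the description applies to all passes. At the start $k$ of a pass we then have
\[
\frac{h_{k+n+1}}{\ell_{k+n+1}}\ge(1-2\mu)\frac{h_k}{\ell_k}+n-1+\eps-o(1).
\]
Consequently, $E\ge\eps n/(2\mu)\ge\eps m/(6\pi^2)$.
\end{example}

\begin{proof}[Proof of Theorem \ref{th:blocks}(ii)]
If $s^2\ge\Gamma/2$, use Example \ref{ex:tri} or \ref{ex:aug}. Otherwise the operator is (P) and $b\ge\sqrt{\Gamma/2}$. For cyclic blocks use Example \ref{ex:b}. For augmented blocks use Example \ref{ex:m} if $s\ge2$, and Example \ref{ex:b} if $s=1$, where the two controls coincide.
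\end{proof}

\section{Blocks in an arbitrary order}

An \emph{order} is a sequence $\{j_k\}_{k=0}^\infty$ in $\{1,\dots,s\}$ that is fixed in advance. It defines the control $I_k:=J_{j_k}$. For $b=1$ this covers every prescribed sequential control.

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $s_0$ with the following property. For every $s\ge s_0$, every $b$, every $\eps\in(0,1]$ and every order, there exist $\sqrt2$-regular polyhedral cones in $\R^n$, $n\le s$, with $C=\{0\}$, and a unit vector $a$, such that $Fx:=x-a$ gives
\[
E\ge c\sqrt\eps\,s^{3/2}.
\]
This holds for each of (M), (S) and (P), every $x^0$ and all parameters satisfying \eqref{eq:steps}.
\end{theorem}

To match this bound, choose a prime $p$ with $2s<p<4s$ and put $n:=(p-1)/2$, so that $s\le n<2s$. Let $|f|_p$ be the distance from an integer $f$ to $p\mathbb Z$. For $j=1,\dots,n$, \emph{sweep $j$} lists the labels
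\[
|j|_p,\ |2j|_p,\ \dots,\ |nj|_p,
\]
which form a permutation of $1,\dots,n$. The label $c$ stands for the block $J_{(c\bmod s)+1}$. The \emph{multiplicative order} repeats sweeps $1,\dots,n$ periodically. Orders based on prime numbers have been used heuristically in tomography; see Herman and Meyer \cite{HM}.

\begin{theorem}\label{th:upper}
Assume \eqref{eq:steps}. Let the closed convex sets $C_i$ be $\kappa$-regular, and let $C$ be an affine subspace of $\mathcal H$. Then the multiplicative order with (M) or (S) gives $E\le B(\kappa,\eps)\,s^{3/2}$ for every $x^0$, where $B(\kappa,\eps)$ depends only on $\kappa$ and $\eps$.
\end{theorem}

Thus, for these two operators and affine $C$, the best order improves on the cyclic one by a factor of order exactly $\sqrt s$.

\subsection{The lower bound}

We regard an order as a word in $s$ letters. For consecutive intervals $\Delta_1,\Delta_2,\dots$ of a word, let $A_j$ be the set of letters in $\Delta_j$, and put $A_0:=\emptyset$. The letters of $A_j\setminus A_{j-1}$ are called \emph{new} in $\Delta_j$, and $\nu_j$ is their number.

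\begin{lemma}\label{lem:word}
Let $q:=\lfloor s/10\rfloor\ge1$ and $\tau>0$. Every infinite word has an initial segment that splits into consecutive intervals $\Delta_1,\dots,\Delta_n$ such that $\nu_j\ge1$ for $j<n$ and
\[
\max_{j\le n}|A_{j-1}\cup A_j|\le\frac s2,\qquad\sum_{j<n}\frac1{\nu_j}\le\tau,\qquad\sum_{j\le n}|\Delta_j|^2\ge\frac{\tau q^3}3 .
\]
\end{lemma}

\begin{proof}
We proceed in rounds. At the start of a round, the last interval has a letter set $A$ with $|A|\le q$; initially $A=\emptyset$. Let $f(l)$ be the number of distinct letters outside $A$ among the next $lq$ positions. If $f(l)<3q$ for all $l$, append one sufficiently long interval and stop.

Otherwise let $l_1$ and $l_2$ be the first indices at which $f$ reaches $q$ and $3q$, respectively. The increments of $f$ are at most $q$, so $f(l_2)<4q$ and $f(l_2)-f(l_1)>q$. Since $\sum_{l\ge2}1/(l(l-1))=1$, there is $l\in(l_1,l_2]$ with
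\begin{equation}\label{eq:incr}
f(l)-f(l-1)\ge\frac q{l(l-1)} .
\end{equation}
Append a \emph{long} interval of length $L:=(l-1)q$. If the squared lengths of the long intervals now sum to at least $\tau q^3/3$, stop. Otherwise append a \emph{short} interval of length $q$, which completes the round.

The procedure ends because $L\ge q$. Any two consecutive intervals contain at most $5q$ letters. In a completed round, the long interval has at least $q$ new letters, and the short one has at least $q/(l(l-1))$. So the round adds at most
\[
\frac{1+l(l-1)}q\le\frac{3L^2}{q^3}
\]
to $\sum1/\nu_j$. By the stopping rule, the completed rounds add at most $\tau$ in total.
\end{proof}

In the next proof, each coordinate is constrained by the blocks that are absent while it is in use. A related device appears in the oracle lower bounds of Woodworth and Srebro \cite{WS}.

\begin{proof}[Proof of Theorem \ref{th:lower}]
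Choosing one letter at a time, we find an infinite word each of whose initial segments occurs infinitely often in the order. Apply Lemma \ref{lem:word} to it with $\tau:=\eps/\pi$. For $j<n$ put
\[
\eta_j:=\frac\pi{2\nu_j}\le\frac\eps2,\qquad\psi_j(\theta):=\cos\theta\,e_j+\sin\theta\,e_{j+1}\in\R^n .
\]
For each letter $i$, let the block $J_i$ consist of $b$ copies of the cone $K^i$ defined by
\begin{align*}
&x_j=0&&\text{whenever }j\le n\text{ and }i\notin A_{j-1}\cup A_j,\\
&\ip{\psi_j'(r\eta_j-\delta(\eta_j))}x\ge0&&\text{whenever $j<n$ and $i$ is the $r$th new letter in }\Delta_j .
\end{align*}
New letters are counted in the order of their first appearance.

The inequality with index $j$ involves only $x_j$ and $x_{j+1}$. Neither is set to zero, because $i\in A_j$. No letter is new in two consecutive intervals. Hence $K^i$ is rectangular. Each coordinate is set to zero by at least half of the blocks, so $C=\{0\}$ and the family is $\sqrt2$-regular.

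Number the positions of the segment $t=1,\dots,N$, and put $v_0:=e_1$. For $t\in\Delta_j$ with $j<n$, put $v_t:=\psi_j(r\eta_j)$, where $r$ is the number of new letters seen in $\Delta_j$ up to and including position $t$. For $t\in\Delta_n$, put $v_t:=e_n$.

Let $i$ be the letter at $t\in\Delta_j$. We check that $v_t\in K^i$.
\begin{itemize}
\item The equations hold because $i\in A_j$.
\item An inequality with index $j$ takes the value $\sin(\theta+\delta(\eta_j))\ge0$ at $v_t$, for some $\theta\in[0,\pi/2]$.
\item An inequality with index $j-1$ takes the value $\ip{e_j}{v_t}\cos\theta\ge0$, for some $\theta\in[-\pi/2,\pi/2]$.
\item There is no inequality with index $j+1$, and all the others vanish at $v_t$.
\end{itemize}
Thus $K^i$ turns $v_{t-1}$ into $v_t$. The angle is $\eta_j$ at the first appearance of a new letter in $\Delta_j$, $j<n$, and it is $0$ otherwise.

The squares of these angles sum to $\frac{\pi^2}4\sum_{j<n}1/\nu_j\le\pi\eps/4$. Since $\nu_j\le s/2$, we have $n-1\le\tau s/2$. So $n\le s$, and the angles sum to $(n-1)\pi/2\le\eps s/4$. Each $v_t$ has nonnegative entries, and on each $\Delta_j$ only two coordinates are used. Hence
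\[
\Big\|\sum_{t=1}^Nv_t\Big\|^2\ge\sum_j\Big\|\sum_{t\in\Delta_j}v_t\Big\|^2\ge\frac12\sum_j|\Delta_j|^2\ge\frac{\eps q^3}{6\pi}.
\]
Let $a$ be the unit vector in the direction of $\sum_{t=1}^Nv_t$. Then \eqref{eq:turn2} gives
\[
(2+\pi)E\ge\sqrt{\frac{\eps q^3}{6\pi}}-\frac{\eps s}2 .
\]
As $\eps\le\sqrt\eps$, the theorem follows.
\end{proof}

\subsection{Analysis of the multiplicative order}

Here again $n=(p-1)/2$. The next lemma shows that the visits to a single label sample a slowly moving sequence well.

\begin{lemma}\label{lem:mix}
Let $\mathcal J\subseteq\{1,\dots,n\}$, and let $y_j(1),\dots,y_j(n)\in\mathcal H$ for $j\in\mathcal J$. For a label $c$, let $Z(c)$ be the sum of the $y_j(t)$ with $j\in\mathcal J$ and $|jt|_p=c$. Let $\bar Z$ be the mean of $Z(1),\dots,Z(n)$. Then
\[
\sum_{c=1}^n\|Z(c)-\bar Z\|^2\le n^2\sum_{j\in\mathcal J}D_j,\qquad\text{where }D_j:=\sum_{t=1}^{n-1}\|y_j(t+1)-y_j(t)\|^2 .
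\]
\end{lemma}

\begin{proof}
Extend $y_j$ to an even function on $\mathbb Z_p$ with $y_j(0):=y_j(1)$. Its squared cyclic differences sum to $2D_j$. In the complexification of $\mathcal H$, put $\hat y_j(f):=\frac1p\sum_ty_j(t)\exp(-2\pi\ii ft/p)$. Parseval's identity and $|\sin(\pi f/p)|\ge2|f|_p/p$ give
\[
\sum_f|f|_p^2\,\|\hat y_j(f)\|^2\le\frac p8D_j .
\]
The formula $Z(c)=\sum_jy_j(j^{-1}c)$ extends $Z$ evenly to $\mathbb Z_p$, and $\hat Z(f)=\sum_j\hat y_j(jf)$. For $f\ne0$, the numbers $|jf|_p$ are distinct positive integers. So the Cauchy--Schwarz inequality gives
\[
\|\hat Z(f)\|^2\le\frac{\pi^2}6\sum_j|jf|_p^2\,\|\hat y_j(jf)\|^2 .
\]
Summing over $f\ne0$, we obtain
\[
\sum_{c=1}^n\|Z(c)-\bar Z\|^2\le\frac12\sum_{c\in\mathbb Z_p}\|Z(c)-\hat Z(0)\|^2=\frac p2\sum_{f\ne0}\|\hat Z(f)\|^2\le\frac{\pi^2p^2}{96}\sum_jD_j .
\]
Finally, $p\le3n$ and $9\pi^2<96$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
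The symbol $\lesssim$ and the constants $B_1,B_2$ depend only on $\kappa$ and $\eps$. Any $2n$ consecutive blocks cover $I$, so $x^k\to x^*$. Let $k$ be the first step of a sweep and put $g:=\bar g_k$. Take $k$ so large that
\[
g_l\le g\quad\text{and}\quad\|\lambda_lFx^l-\lambda_kFx^*\|\le g/n^2\qquad\text{for }k\le l<k+n^2 .
\]
For a set $W$ of these steps, put $\Phi(W):=\big(\sum_{l\in W}(\sigma_l+g)^2\big)^{1/2}$.

\emph{Step 1: one sweep.} Let $V$ be a sweep and $D:=\max_{l\in V}d_l$. By Lemma \ref{lem:basic}(i) and (ii), $\rho_l^2\le t_ld_l\le D(\sigma_l+g)/\eps$. So $\sum_{l\in V}\rho_l^2\le D\sqrt n\,\Phi(V)/\eps$, and Lemma \ref{lem:basic}(iii) gives $D^2\lesssim D\sqrt n\,\Phi(V)+n\Phi(V)^2$. Hence
\begin{equation}\label{eq:sweep}
\max_{l\in V}d_l^2\lesssim n\Phi(V)^2,\qquad\sum_{l\in V}\rho_l^2\lesssim n\Phi(V)^2 .
\end{equation}

\emph{Step 2: the mean over several sweeps.} Let $W$ consist of $K\le n$ consecutive sweeps. Let $\bar x$ be the mean of $x^l$ over $W$, and let $\bar x_c$ be the mean over the $K$ steps with label $c$. Lemma \ref{lem:mix} gives
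\[
\sum_c\|\bar x_c-\bar x\|^2\le n^2\Phi(W)^2/K^2 .
\]
Let $\varphi_c(x)$ be the root mean square of $d(x,C_i)$ over the block with label $c$. This function is $1$-Lipschitz and its square is convex. By \eqref{eq:sweep} and $K\le n$,
\[
\sum_c\varphi_c(\bar x)^2\le\frac2K\sum_{l\in W}\rho_l^2+2\sum_c\|\bar x_c-\bar x\|^2\lesssim\frac{n^2\Phi(W)^2}{K^2}.
\]
Every block has a label and $n<2s$. So \eqref{eq:reg} yields
\begin{equation}\label{eq:mean}
K\,d(\bar x,C)\lesssim\sqrt n\,\Phi(W).
\end{equation}

\emph{Step 3: energy estimate.} Since $C\subseteq H_l$ and $(2-\alpha_l)/\alpha_l\ge\eps/2$, the standard inequality for relaxed projections gives
\[
d_{l+1}^2\le\|z^l-P_Cx^l\|^2-\frac\eps2\|x^{l+1}-z^l\|^2 .
\]
As $(\sigma_l+g)^2\le2\|x^{l+1}-z^l\|^2+8g^2$, it follows that
\[
d_{l+1}^2\le d_l^2-\frac\eps4(\sigma_l+g)^2+3g^2-2\lambda_l\ip{Fx^l}{x^l-P_Cx^l}.
\]
Because $C$ is affine, $\sum_{l\in W}(x^l-P_Cx^l)=Kn(\bar x-P_C\bar x)$. By \eqref{eq:sweep} and \eqref{eq:mean},
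\[
-2\sum_{l\in W}\lambda_l\ip{Fx^l}{x^l-P_Cx^l}\le gKn\,d(\bar x,C)+2g\max_{l\in W}d_l\lesssim g\,n^{3/2}\Phi(W).
\]
Summing over $W=[k',k'')$ and using Young's inequality, we get
\begin{equation}\label{eq:energy}
d_{k''}^2\le d_{k'}^2-\frac\eps8\Phi(W)^2+B_1n^3g^2 .
\end{equation}

\emph{Step 4: a full period.} Let $W:=[k,k+n^2)$. One of its sweeps $V$ has $n\Phi(V)^2\le\Phi(W)^2$. Apply \eqref{eq:sweep} to $V$, and apply \eqref{eq:energy} to the sweeps from $V$ to the end of $W$. This gives
\[
d_{k+n^2}^2\le B_2\Phi(W)^2+B_1n^3g^2 .
\]
Eliminating $\Phi(W)$ between this and \eqref{eq:energy} for $W$, we obtain
\[
d_{k+n^2}^2\le\Big(1+\frac\eps{8B_2}\Big)^{-1}d_k^2+B_1n^3g^2 .
\]
By \eqref{eq:rec}, $\limsup d_k/\bar g_k\lesssim n^{3/2}$ along the first steps of the sweeps. Within a sweep, $d_l$ grows by at most $ng$, by Lemma \ref{lem:basic}(ii). Since $n<2s$, the proof is complete.
\end{proof}

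\begin{remark}[Contraction without $F$]
The gain in Theorem \ref{th:upper} cannot be explained by faster worst-case contraction. If all $\lambda_k=0$, then for large $s$ every order has a $\sqrt2$-regular instance on which halving $d_k$ takes at least $c\,\eps s^2/\log s$ steps.

To see this, put $\tau:=\eps/(2\pi^2)$ and $N:=\tau q^2/(2\log q)$. Run the proof of Lemma \ref{lem:word} on the order itself, with the following changes. If $f(q)<3q$, append an interval of length $q^2$ and stop. Otherwise $l_2\le q$, so \eqref{eq:incr} may be replaced by $f(l)-f(l-1)\ge q/(l\log q)$. A round of length $lq$ then adds at most $2l(\log q)/q$ to $\sum1/\nu_j$. Stop after the long interval of the first round that would bring the total length above $N$. The resulting segment is longer than $N-q$, and $\sum_{j<n}1/\nu_j\le\tau$.

Build the cones as in the proof of Theorem \ref{th:lower} and take $x^0=e_1$. The norms $\|x^k\|$ do not increase. By \eqref{eq:turn1}, which does not need $\lambda_k>0$, the norm at the end of the segment is at least $1-\pi^2\tau/\eps=1/2$.
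\end{remark}

\begin{remark}[Limitations]
The orders above are sharp for fixed $\eps$ and $\kappa$, and we have not optimized the dependence on these constants. The upper bounds concern $d(x^k,C)$ and not $\|x^k-x^*\|$. Theorem \ref{th:lower} does not cover overlapping blocks or orders chosen in response to the iterates. We do not know whether Theorem \ref{th:upper} remains true when $C$ is not affine.
\end{remark}

\end{document}
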